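# Receptive Field, Global Bandwidth and Critical Slowing Down in Neural MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

We study MCMC updates that apply an invertible network to a lattice field and independent auxiliary variables, preserving their joint law. The network and its inverse have receptive field $R$. Its weights may be chosen afresh at each step by a global instruction, which has at most $B$ nats of mutual information with the input and with the output. This class contains the convolutional forms of Involutive Neural MCMC, A-NICE-MC and L2HMC, for which $B\le\log 2$. For the Gaussian free field on a box of side $L$ in $\mathbb Z^d$, with $2\le R\le L$, we prove that the smallest relaxation time (inverse spectral gap) in the class is

$$\min\Big\{(L/R)^2,\ \max\big\{1,\,(L/R)^d/B\big\}^{2/(d+2)}\Big\}$$

up to factors depending only on $d$. In particular, with shared noise and one accept/reject decision per step, the optimal dynamical exponent is $2d/(d+2)$. The lower bound on relaxation time also holds for the critical planar Ising model. It follows from a general theorem for positive Markov fields whose long-range information is bounded above and below. The proof shows that pointwise mutual information between distant regions is nearly conserved by every update in the class.

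## 1 Introduction

Neural MCMC replaces a hand-designed proposal by a trained network and keeps the Metropolis test, so that the target remains exactly stationary [1–4]. Spanbauer, Freer and Mansinghka [1] build the proposal from networks that are involutions by construction, and prove that such networks are universal as generative models. They leave open how the convergence rate of the resulting chain depends on the capacity of the network.

The question is most pressing for lattice fields near a critical point. Classical local samplers slow down there by a power of the system size, and removing this *critical slowing down* is a main motive for learned samplers [6]. Networks for large lattices are commonly convolutional, so their depth limits their receptive field.

Locality alone does not settle the question, because every such sampler also has global parts. The Metropolis test reads the whole lattice. A-NICE-MC [2] and L2HMC [3] share a direction bit among all sites. One can also share a step size, draw the whole network at random, or steer it with pooled features. Lower bounds for purely local dynamics do not apply to these samplers, and we show that their conclusion can fail.

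**Contributions.** We measure the global part of an update by its *bandwidth* $B$, a mutual information, and prove the following.

1. If a positive Markov field has $K$ disjoint *critical cells* of scale $\ell\ge2R$ (Definition 3.4), then every sampler with receptive field $R$ and bandwidth $B$ has spectral gap $O(R^2/\ell^2+B/K)$. There is no restriction on width, weights, smoothness or auxiliary dimension.

2. We verify this hypothesis for the Gaussian free field in every dimension and for the critical planar Ising model. For these targets, a bounded relaxation time requires bandwidth of order at least $(L/R)^d$.

3. For the free field and $2\le R\le L$, we attain the bound up to a constant factor for every $B$, using explicit volume-preserving involutions.

Three cases of the resulting law for the free field are as follows.

| Global information per step | Optimal relaxation time |
|---|---|
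| none, with any amount of shared noise | $(L/R)^2$ |
| one accept/reject decision, with shared noise | $(L/R)^{2d/(d+2)}$ |
| order $(L/R)^d$ nats | constant |

Section 2 reviews earlier bounds, and Section 3 defines the samplers and targets. Section 4 proves the speed limit, and Section 5 gives the sampler that attains it.

## 2 Background

For a Markov kernel $P$ with stationary law $p$, let $\phi\sim p$ and $\phi'\sim P(\phi,\cdot)$, and write

$$\mathcal E_P(f)=\tfrac12\,\mathbb E\big(f(\phi')-f(\phi)\big)^2,\qquad \operatorname{gap}(P)=\inf_f\frac{\mathcal E_P(f)}{\operatorname{Var}_pf}\le2 .$$

For reversible $P$ this is the usual spectral gap. We call its inverse the *relaxation time*. The *dynamical exponent* is the power of $L$ with which the relaxation time grows.

For Glauber dynamics, Halperin [8] bounded the exponent below by $2-\eta$, where $\eta$ is the anomalous dimension. Masaoka, Soejima and Watanabe [9] improved this to $2$, using a correlation inequality of Gosset and Huang [10]. Their argument needs a generator that is a sum of local terms, each in detailed balance. A global Metropolis test destroys that structure.

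Caracciolo, Pelissetto and Sokal [11] allow a global test. They bound an autocorrelation time below by a generalized specific heat that depends on the proposal. Other analyses treat specific proposals, such as Hybrid Monte Carlo (HMC) on free fields [12] or on well-conditioned targets [13]. A statement about learned proposals must hold for all choices of weights at once. We know of no earlier bound of this kind that allows shared noise or global feedback.

Several of our ingredients have precedents. Invariants of locality-preserving bijections appear in Parry's work on information cocycles [16] and in the index theory of cellular automata [17]. Our slow observable is a finite-scale construction in that spirit. The optimal sampler divides its work between local moves and long-wavelength shifts, as multigrid Monte Carlo does [14]. Its local move is a product of two reflections, as in Szegedy's walk [15].

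## 3 Local Networks with a Global Instruction

Let $\Lambda$ be a finite connected graph. Each site $x$ carries a state $\phi_x$ and an auxiliary variable $v_x$, both in standard Borel spaces. Write $\phi_S$ for the restriction of $\phi$ to $S\subseteq\Lambda$.

The target $p$ has a positive density with respect to a product of $\sigma$-finite measures. It is a *Markov field*: the conditional law of $\phi_S$ given the rest depends only on the sites adjacent to $S$. The auxiliary variables have a product law $\nu$. Put $z=(\phi,v)$ and $\mu=p\otimes\nu$. On boxes in $\mathbb Z^d$ we use the $\ell^\infty$ distance. Logarithms are natural.

### 3.1 Local maps

**Definition 3.1 (Local map).** Let $R\ge1$ be an integer. A bimeasurable bijection $G$ of the $z$-space is **$R$-local** if

- $(Gz)_x$ and $(G^{-1}z)_x$ depend only on the coordinates of $z$ within distance $R$ of $x$, and
- the image $\mu^G$ of $\mu$ under $G$ has the same null sets as $\mu$.

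The second condition says that $G$ has a finite, nonzero Jacobian almost everywhere. A stack of convolutional coupling layers is $R$-local, with $R$ the sum of the radii of the layers. So is an involutive network of [1] assembled from local blocks. Weights may vary from site to site.

### 3.2 Bandwidth

**Definition 3.2 (Sampler).** Consider a kernel that performs the following steps.

1. Draw $v\sim\nu$ and set $z=(\phi,v)$.
2. Draw an *instruction* $\theta$, in a standard Borel space, from a law that may depend on all of $z$.
3. Output the state part of $z'=G_\theta z$, where $(G_\theta)$ is a measurable family of $R$-local maps.

The kernel is an **$(R,B)$-sampler** if, when $z\sim\mu$,

$$z'\sim\mu,\qquad I(\theta;z)\le B,\qquad I(\theta;z')\le B .$$

We call $B$ its **bandwidth**.

The next lemma places involutive MCMC [1, 5] in this class.

**Lemma 3.3.** *Draw a shared variable $\omega$ given $z$. Propose $(\omega,z)\mapsto(\bar\omega,G_\omega z)$, where $\omega\mapsto\bar\omega$ is an involution, each $G_\omega$ is $R$-local, and $G_{\bar\omega}=G_\omega^{-1}$. Apply the Metropolis test for the joint law of $(\omega,z)$. The resulting kernel is an $(R,B)$-sampler with $B=I(\omega;z)+\log2$.*

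*Proof.* Let $\theta=\omega$ on acceptance. On rejection let $\theta$ be an idle symbol, with $G_\theta=\mathrm{id}$ and $\bar\theta=\theta$. By detailed balance, $(\theta,z)$ and $(\bar\theta,z')$ have the same law. Hence $z'\sim\mu$ and $I(\theta;z')=I(\theta;z)$. The instruction is a function of $\omega$ and one bit, so $I(\theta;z)\le I(\omega;z)+\log2$. ∎

We call such a sampler **oblivious** if $\omega$ is independent of $z$. Its bandwidth is then at most $\log2$, however much randomness $\omega$ contains. Examples are:

- any random mixture of local involutive networks;
- A-NICE-MC and L2HMC with local layers;
- HMC with diagonal masses, random step sizes and a bounded random number of leapfrog steps.

Definition 3.2 also covers every $\mu$-preserving rule that inspects $z$ and chooses among $m$ local maps, with $B=\log m$. The No-U-Turn sampler [7] with diagonal masses and bounded tree depth is such a rule.

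### 3.3 Critical cells

Some hypothesis on $p$ is necessary. Independent spins, for example, can be sampled in one step by swapping them with auxiliary variables. We require that two regions separated by a distance comparable to their size share an amount of information of order one.

Fix a centre $o\in\Lambda$. Let $\mathrm{In}(r)$ be the closed ball of radius $r$ about $o$, and let $\mathrm{Out}(r)$ be its complement. For integers $\ell\ge1$ and $D\ge6$, define

$$U(\phi)=\log\frac{p(\phi_{\mathrm{In}(2\ell)}\mid\phi_{\mathrm{Out}(3\ell)})}{p(\phi_{\mathrm{In}(2\ell)}\mid\phi_{\mathrm{Out}(D\ell)})},\qquad \tilde p=e^{-U}p .$$

Then $\tilde p$ is a probability measure. Under it, $\phi_{\mathrm{Out}(3\ell)}$ keeps its law, and the conditional law of $\phi_{\mathrm{In}(2\ell)}$ given $\phi_{\mathrm{Out}(3\ell)}$ is $p(\,\cdot\mid\phi_{\mathrm{Out}(D\ell)})$.

**Definition 3.4 (Critical cell).** Let $M<\infty$ and $0<\delta\le1$. The ball $\mathrm{In}((D+2)\ell)$ is a **$(D,M,\delta)$-critical cell of scale $\ell$** if

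$$\|U\|_{L^2(p)}\le M,\qquad \|U\|_{L^2(\tilde p)}\le M,\qquad I\big(\phi_{\mathrm{In}(\ell)};\phi_{\mathrm{Out}(4\ell)}\,\big|\,\phi_{\mathrm{Out}((D-1)\ell)}\big)\ge\delta .$$

This condition concerns the target alone.

## 4 A Speed Limit for Critical Targets

The usual way to bound a gap is to test it on an order parameter such as the magnetization. A general network can change such an observable in one step, for instance by applying a symmetry of the target. We therefore use an observable defined from the dependence structure of $p$, which local changes of coordinates nearly preserve.

### 4.1 Proof of the speed limit

**Theorem 4.1 (Speed limit).** *Let $p$ be a Markov field with positive density that has $K$ disjoint $(D,M,\delta)$-critical cells of scale $\ell\ge2R$. There are observables $f_1,\dots,f_K$ with values in $[0,1]$ and variances at least $c(M,\delta)>0$ such that every $(R,B)$-sampler $P$ satisfies*

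$$\sum_{j=1}^K\mathcal E_P(f_j)\le38B+C(M+1)^2K\,\frac{R^2}{\ell^2},$$

*where $C$ is an absolute constant. Consequently,*

$$\operatorname{gap}(P)\le C(M,\delta)\Big(\frac{R^2}{\ell^2}+\frac BK\Big).$$

In each cell, the observable is a pointwise conditional mutual information, averaged over about $\ell/R$ positions of the region boundaries. A local map changes it in two ways. First, it blurs the boundaries by $R$, which after averaging costs order $R/\ell$. Second, it changes the conditional law inside the cell. These changes are paid for out of the bandwidth, which the $K$ cells must share.

Fix one cell and put $n=\lfloor\ell/2R\rfloor\ge\ell/4R$. For $0\le k\le2n$ define

$$A_k=\mathrm{In}(\ell+kR),\qquad O^1_k=\mathrm{Out}(4\ell-kR),\qquad O^2_k=\mathrm{Out}(D\ell-kR).$$

All three sets grow with $k$. Moreover $A_k\subseteq\mathrm{In}(2\ell)$ and $\mathrm{Out}(D\ell)\subseteq O^2_k\subseteq O^1_k\subseteq\mathrm{Out}(3\ell)$. Write $\operatorname{avg}$ for the average over the $n$ odd values of $k$. The observable of the cell is

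$$f=\min\{1,\max\{0,F\}\},\qquad F(\phi)=\operatorname{avg}\log\frac{p(\phi_{A_k}\mid\phi_{O^1_k})}{p(\phi_{A_k}\mid\phi_{O^2_k})}.$$

We regard functions of $\phi$ also as functions of $z$. Since $\nu$ is a product law, $F$ and $U$ are unchanged if $(p,\phi)$ is replaced by $(\mu,z)$ in their definitions. Put $\tilde\mu=e^{-U}\mu$.

Let $G$ be $R$-local and let $y=Gz$. For $i\in\{1,2\}$ define the $\sigma$-algebras

$$\mathcal O=\sigma(z_{\mathrm{Out}(D\ell)}),\qquad \mathcal G^i_k=\sigma(z_{A_k},z_{O^i_k}),\qquad \mathcal G^i_k[G]=\sigma(y_{A_k},y_{O^i_k})\quad(k\text{ odd}).$$

Let $S_k$ denote any of the three families of sets. Locality of $G$ shows that $z_{S_{k+1}}$ determines $y_{S_k}$. Locality of $G^{-1}$ shows that $y_{S_k}$ determines $z_{S_{k-1}}$. In particular,

$$\mathcal O\subseteq\mathcal G^i_{k-1}\subseteq\mathcal G^i_k[G]\subseteq\mathcal G^i_{k+1}.\tag{1}$$

Finally, set

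$$U^i_k=-\log\mathbb E_\mu[e^{-U}\mid\mathcal G^i_k],\qquad U^i_k[G]=-\log\mathbb E_\mu\big[e^{-U}\mid\mathcal G^i_k[G]\big],$$

$$\eta^i_k(y)=\log\frac{\mu^G(y_{A_k}\mid y_{O^i_k})}{\mu(y_{A_k}\mid y_{O^i_k})}\quad(k\text{ odd}).$$

**Lemma 4.2 (Decomposition).** *Almost surely, $F=\operatorname{avg}(U^1_k-U^2_k)$ and*

$$F(y)-F(z)=\operatorname{avg}\big(U^1_k[G]-U^1_k\big)-\operatorname{avg}\big(U^2_k[G]-U^2_k\big)-\operatorname{avg}\eta^1_k(y)+\operatorname{avg}\eta^2_k(y).\tag{2}$$

*The variables $U^i_k$ and $U^i_k[G]$ depend only on the coordinates of $z$ in the cell. The variable $\eta^i_k$ depends only on the coordinates of $y$ in the cell.*

*Proof.* The variable $U^i_k[G]$ is the logarithm of $d\mu/d\tilde\mu$ on $\mathcal G^i_k[G]$. Now $y_{O^i_k}$ is a function of $z_{\mathrm{Out}(3\ell)}$, so it has the same law under $\mu$ and $\tilde\mu$. It also determines $\mathcal O$. Since $y_{A_k}$ is a function of $z_{\mathrm{In}(2\ell)}$, its $\tilde\mu$-conditional law given $y_{O^i_k}$ equals its $\mu$-conditional law given $\mathcal O$. Call the density of this law $h_k$. Then

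$$U^i_k[G]=\log\frac{\mu^G(y_{A_k}\mid y_{O^i_k})}{h_k(y_{A_k})}.$$

The denominator does not depend on $i$. Therefore

$$\operatorname{avg}\big(U^1_k[G]-U^2_k[G]\big)=F(y)+\operatorname{avg}(\eta^1_k-\eta^2_k)(y).$$

Taking $G=\mathrm{id}$ gives the first identity, and subtraction gives (2).

For the dependence on coordinates, put $S=\mathrm{In}(D\ell)$ and $S^+=\mathrm{In}(D\ell+2R)$. Let $\mathcal H$ be one of $\mathcal G^i_k$, $\mathcal G^i_k[G]$ and $\sigma(y_{O^i_k})$. It contains $\mathcal O$, and each coordinate generating it is either $\mathcal O$-measurable or a function of $z_{S^+}$. So $\mathcal H$ is generated by $z_{\Lambda\setminus S^+}$ together with a $\sigma$-algebra $\mathcal N$ satisfying

$$\sigma(z_{S^+\setminus S})\subseteq\mathcal N\subseteq\sigma(z_{S^+}).$$

By the Markov property, $z_{S^+}$ has the same conditional law given $\mathcal H$ as given $\mathcal N$. Both $U$ and $y_{A_k}$ are functions of $z_{S^+}$. Hence so are $U^i_k$, $U^i_k[G]$ and the numerator in $\eta^i_k$. In turn, $z_{S^+}$ is determined by $y$ on $\mathrm{In}(D\ell+3R)$, which lies in the cell. The denominator in $\eta^i_k$ depends only on $y_{S^+}$, again by the Markov property. ∎

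We use the inequality $t^2\le e^t$ for $t\ge0$ several times below.

**Lemma 4.3 (The observable fluctuates).** *Each $U^i_k$ has norm at most $M+1$ in both $L^2(\mu)$ and $L^2(\tilde\mu)$. Moreover, $\operatorname{Var}_pf\ge c(M,\delta)>0$.*

*Proof.* Jensen's inequality gives $U^i_k\le\mathbb E_\mu[U\mid\mathcal G^i_k]$. So the positive part of $U^i_k$ has $L^2(\mu)$ norm at most $M$. The negative part has norm at most $1$, because $\mathbb E_\mu e^{-U^i_k}=1$. We also have $e^{U^i_k}=\mathbb E_{\tilde\mu}[e^U\mid\mathcal G^i_k]$, so the same argument applies under $\tilde\mu$ with the signs reversed. Thus $F$ has norm at most $M'=2M+2$ under both measures.

The two measures give $F$ different means. Under $p$,

$$\mathbb E_pF=\operatorname{avg}I(\phi_{A_k};\phi_{O^1_k}\mid\phi_{O^2_k})\ge\delta .$$

Indeed, by the chain rule, each term can only decrease when we shrink $A_k$ to $\mathrm{In}(\ell)$, shrink $O^1_k$ to $\mathrm{Out}(4\ell)$, and enlarge $O^2_k$ to $\mathrm{Out}((D-1)\ell)\subseteq\mathrm{Out}(4\ell)$. Under $\tilde\mu$ we have $e^{U^2_k}=\mathbb E_{\tilde\mu}[e^{U^1_k}\mid\mathcal G^2_k]$, so Jensen's inequality gives $\mathbb E_{\tilde p}F\le0$.

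Put $a=(\delta/6M')^2$. By the Cauchy–Schwarz inequality,

$$p(F\ge2\delta/3)\ge a,\qquad \tilde p(F\le\delta/3)\ge a .$$

For $t=M\sqrt{2/a}$, Chebyshev's inequality gives $\tilde p(U<-t)\le a/2$. Since $p=e^U\tilde p$, it follows that $p(F\le\delta/3)\ge e^{-t}a/2$. Hence $\operatorname{Var}_pf\ge e^{-t}a^2\delta^2/18$. ∎

**Lemma 4.4 (Blurring the boundaries).** *There are nonnegative functions $T$ and $W^G$ of the coordinates of $z$ in the cell such that*

$$\sum_{i=1}^2\Big|\operatorname{avg}\big(U^i_k[G]-U^i_k\big)\Big|\le\frac{T+W^G}{n}.$$

*The function $T$ does not depend on $G$, and*

$$\mathbb E_\mu T^2\le16(M+1)^2,\qquad \mathbb E_\mu\big[(W^G)^2\mid\mathcal O\big]\le64 .$$

*Proof.* Fix $i$ and omit it from the notation. By (1), the sequence

$$e^{-U_0},\ e^{-U_1[G]},\ e^{-U_2},\ e^{-U_3[G]},\ \dots,\ e^{-U_{2n}}$$

is a positive $\mu$-martingale whose initial $\sigma$-algebra contains $\mathcal O$. Split its logarithmic increments into two alternating sums:

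$$Y^G=\sum_{k\text{ odd}}\big(U_k[G]-U_{k-1}\big),\qquad \bar Y^G=\sum_{k\text{ odd}}\big(U_{k+1}-U_k[G]\big).$$

Their sum is $U_{2n}-U_0$, whatever $G$ is.

Each ratio of consecutive terms of the martingale has conditional mean one given the past. Hence the product of any fixed subfamily of the ratios has conditional mean one given $\mathcal O$. This gives

$$\mathbb E_\mu[e^{-Y^G}\mid\mathcal O]=\mathbb E_\mu[e^{-\bar Y^G}\mid\mathcal O]=1 .$$

So the negative parts $Y^G_-$ and $\bar Y^G_-$ have conditional second moment at most $1$. Furthermore,

$$-Y^G_-\le Y^G\le U_{2n}-U_0+\bar Y^G_- .$$

Applying this to both $G$ and the identity, we obtain

$$n\big|\operatorname{avg}(U_k[G]-U_k)\big|=|Y^G-Y^{\mathrm{id}}|\le|U_{2n}-U_0|+Y^G_-+\bar Y^G_-+Y^{\mathrm{id}}_-+\bar Y^{\mathrm{id}}_- .$$

Let $T=\sum_i|U^i_{2n}-U^i_0|$, and let $W^G$ be the sum of the eight negative parts. The moment bounds follow from Lemma 4.3 and the triangle inequality. Both functions depend only on the cell, by Lemma 4.2. ∎

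We now consider all $K$ cells, and add an index $j$ to the objects above. We use the entropy inequality: for probability measures $\alpha,\rho$ and a function $g$ that is bounded below,

$$\mathbb E_\alpha g\le\mathrm{KL}(\alpha\|\rho)+\log\mathbb E_\rho e^g.\tag{3}$$

Write $[t]=\min\{1,|t|\}$.

**Lemma 4.5 (The cells share one budget).** *Let $z$ have any law $\alpha$, and let $\alpha^G$ be the law of $y=Gz$. Suppose that $H=\mathrm{KL}(\alpha\|\mu)$ and $H'=\mathrm{KL}(\alpha^G\|\mu)$ are finite. Then, for $i\in\{1,2\}$,*

$$\sum_j\mathbb E_\alpha\big[\operatorname{avg}\eta^i_{j,k}(y)\big]^2\le\tfrac92(H+H'),\qquad \sum_j\mathbb E_\alpha\big[W^G_j/n\big]^2\le H+\frac{128K}{n^2}.$$

*Proof.* Fix $i$ and $k$, and write $\eta_j=\eta^i_{j,k}$. Condition on the coordinates of $y$ in the set $O^i_k$ of cell $j$. Then $e^{\eta_j}$ has mean one when $y\sim\mu$, and $e^{-\eta_j}$ has mean one when $y\sim\mu^G$. The cells are disjoint, so by Lemma 4.2 this conditioning fixes every $\eta_{j'}$ with $j'\ne j$. Removing one factor at a time gives

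$$\mathbb E_{y\sim\mu}\prod_j\frac{1+e^{\eta_j}}2=1,\qquad \mathbb E_{y\sim\mu^G}\prod_j\frac{1+e^{-\eta_j}}2=1 .$$

Apply (3) to $\alpha^G$ with the logarithm of each product, and add the two results. Since $G$ is a bijection, $\mathrm{KL}(\alpha^G\|\mu^G)=H$. Since $(1+e^t)(1+e^{-t})/4=\cosh^2(t/2)$, we obtain

$$2\sum_j\mathbb E_\alpha\log\cosh\big(\eta_j(y)/2\big)\le H+H' .$$

Average over $k$ and use the convexity of $\log\cosh$. The first claim then follows from $[t]^2\le9\log\cosh(t/2)$.

For the second claim, condition on the $\sigma$-algebra $\mathcal O$ of one cell at a time. Lemma 4.4 gives

$$\mathbb E_\mu\prod_j\big(1+2(W^G_j/n)^2\big)\le(1+128/n^2)^K .$$

Now apply (3) and $[t]^2\le\log(1+2t^2)$. ∎

*Proof of Theorem 4.1.* The variance bound is Lemma 4.3. By (2) and Lemma 4.4,

$$|f_j(Gz)-f_j(z)|\le[\operatorname{avg}\eta^1_{j,k}]+[\operatorname{avg}\eta^2_{j,k}]+[W^G_j/n]+T_j/n .$$

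Square, sum over $j$, and apply Lemma 4.5. For every $R$-local $G$ and every $\alpha$ as in that lemma,

$$\sum_j\mathbb E_\alpha\big(f_j(Gz)-f_j(z)\big)^2\le4\Big(10H+9H'+\frac{128K+\sum_j\mathbb E_\alpha T_j^2}{n^2}\Big).\tag{4}$$

Now run the sampler from $z\sim\mu$. Apply (4) with $G=G_\theta$ and with $\alpha$ the conditional law of $z$ given $\theta$, and then average over $\theta$. Both $z$ and $z'$ have law $\mu$. Hence the averages of $H$ and $H'$ are $I(\theta;z)\le B$ and $I(\theta;z')\le B$. The function $T_j$ does not depend on $\theta$, so the average of $\mathbb E_\alpha T_j^2$ is $\mathbb E_\mu T_j^2$. Therefore

$$\sum_j\mathcal E_P(f_j)\le38B+\big(256+32(M+1)^2\big)K/n^2 .$$

Since $n\ge\ell/4R$, this proves the first assertion. For the second, test the gap on the $f_j$ with the smallest Dirichlet form. ∎

### 4.2 The free field and the critical planar Ising model have critical cells

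Let $\Lambda=\{1,\dots,L\}^d$. The **Gaussian free field** has density proportional to $\exp(-\frac12\|\nabla\phi\|^2)$. Here $\phi=0$ outside $\Lambda$, and $\nabla\phi$ lists the differences along the nearest-neighbour edges that meet $\Lambda$. From now on, $c$ and $C$ denote positive constants depending only on $d$.

**Lemma 4.6.** *For the free field, there are $M$ and $\delta$, depending only on $d$, such that every cube of radius $8\ell$ contained in $\Lambda$ is a $(6,M,\delta)$-critical cell of scale $\ell$.*

*Proof.* Given $\phi_{\mathrm{Out}(6\ell)}$, the field in $Q=\mathrm{In}(6\ell)$ is a zero-boundary free field plus a fixed harmonic function. That function does not affect the law of $U$, so we take it to be zero. Let $\rho_1\ge\rho_2\ge\cdots$ be the canonical correlations between the field on $A=\mathrm{In}(2\ell)$ and the field on $O=Q\setminus\mathrm{In}(3\ell)$.

First we show that $\rho_1\le1-c$. Every linear observable has the form $\langle\nabla u,\nabla\phi\rangle$ with $u$ supported in $Q$, and its variance is $\|\nabla u\|^2$. It depends only on $\phi_A$ exactly when $u$ is harmonic on $Q\setminus A$. Let $u$ represent an observable of $\phi_A$, and let $w$ represent an observable of $\phi_O$. Take a $(1/\ell)$-Lipschitz cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $A$ and $0$ on $O$. Summation by parts and the Poincaré inequality on $Q$ give

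$$\|\nabla u\|^2=\langle\nabla(u-w),\nabla(\chi u)\rangle\le C\|\nabla(u-w)\|\,\|\nabla u\| .$$

Minimizing over $w$ yields $1-\rho_1^2\ge C^{-2}$.

Next we show that $\sum_i\rho_i^2\le C$. This sum is the trace of the product of the two regression matrices, so

$$\sum_i\rho_i^2=\sum_{x\in A,\ x'\in O}h(x,x')\,h'(x',x).$$

Here $h(x,\cdot)$ and $h'(x',\cdot)$ are the hitting distributions of $O$ and $A$ for simple random walk killed outside $Q$. By Harnack's inequality [18], a nonnegative function harmonic on $\mathrm{In}(3\ell)$ has comparable values on $A$. So $h(x,x')\le Ch(o,x')$. The rows of $h$ and $h'$ sum to at most one, and the bound follows.

In canonical coordinates $(\xi_i,\zeta_i)$,

$$U=\sum_i\Big(-\tfrac12\log(1-\rho_i^2)-\frac{\rho_i^2\xi_i^2+\rho_i^2\zeta_i^2-2\rho_i\xi_i\zeta_i}{2(1-\rho_i^2)}\Big).$$

The pairs are independent and have standard normal marginals. Their correlations are $\rho_i$ under $p$ and zero under $\tilde p$. Under either measure, the $i$th summand has mean $O(\rho_i^2)$ and variance $O(\rho_i^2)$. This gives $M$.

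For $\delta$, condition instead on $\phi_{\mathrm{Out}(5\ell)}$. Let $S$ and $S'$ be the sums of the field over $\mathrm{In}(\ell)$ and over the shell $\mathrm{In}(5\ell)\setminus\mathrm{In}(4\ell)$. Their variances are at most $C\ell^{d+2}$, by the Poincaré inequality. A walk started in $\mathrm{In}(\ell)$ must visit the middle of the shell before it is killed. It then spends expected time at least $c\ell^2$ in the shell. Summing the Green function gives $\operatorname{Cov}(S,S')\ge c\ell^{d+2}$. The conditional mutual information is therefore at least $-\frac12\log(1-\operatorname{Corr}(S,S')^2)\ge c$. ∎

Now let $p$ be the critical nearest-neighbour Ising model on $\{1,\dots,L\}^2$, with free boundary conditions and no external field. We use three published facts.

- **(I1)** The marginals of a ferromagnetic Ising measure are log-supermodular [19].
- **(I2)** In the critical planar FK-Ising model, crossing probabilities of rectangles of bounded aspect ratio are bounded away from $0$ and $1$, uniformly in size and boundary conditions [20]. Consequently, for large $r$ and $r'\ge3r/2$, an open path crosses the annulus between radii $r$ and $r'$ with probability at most $\min\{1-c,\ C(r/r')^c\}$, under any boundary condition.
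- **(I3)** We have $\mathbb E_p\phi_x\phi_{x'}\le C|x-x'|^{-1/4}$. In a free-boundary box of radius $6\ell$, with $\ell$ large, the two-point function is at least $c\ell^{-1/4}$ for points at distance at least $\ell$ from each other and from the boundary [20, 21]. By Griffiths' inequality this lower bound persists in larger boxes.

**Lemma 4.7.** *For the critical planar Ising model, there are absolute constants $D,M,\delta,\ell_0$ such that, for $\ell\ge\ell_0$, every square of radius $(D+2)\ell$ contained in $\Lambda$ is a $(D,M,\delta)$-critical cell of scale $\ell$.*

*Proof.* Let $\sigma$ and $\tau$ be configurations on $\mathrm{In}(r)$ and $\mathrm{Out}(r')$, where $r<r'$. Write $\pm$ for the constant configurations, and put

$$\kappa(\sigma,\tau)=\log\frac{p(\sigma,\tau)\,p(-,-)}{p(\sigma,-)\,p(-,\tau)} .$$

By (I1), $\kappa$ is increasing in each argument, so $0\le\kappa\le\kappa(+,+)$. Let $q$ be the probability that an open path crosses the annulus in the FK model with wired boundary. The random-cluster expansion gives $p(+,-)/p(+,+)=1-q$. By spin-flip symmetry, $\kappa(+,+)=-2\log(1-q)$.

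As a function of $\sigma$, the conditional law $p(\sigma\mid\tau)$ is proportional to $p(\sigma\mid-)e^{\kappa(\sigma,\tau)}$. It follows that

$$\Big|\log\frac{p(\sigma\mid\tau)}{p(\sigma\mid\tau')}\Big|\le-4\log(1-q)\qquad\text{for all }\sigma,\tau,\tau'.\tag{5}$$

The same bound holds when the denominator is averaged over $\tau'$.

Taking $(r,r')=(2\ell,3\ell)$ in (5) and using (I2) gives $|U|\le M$ everywhere, with $M$ independent of $D$. Taking $(r,r')=(\ell,(D-1)\ell)$ gives

$$I(\phi_{\mathrm{In}(\ell)};\phi_{\mathrm{Out}((D-1)\ell)})\le CD^{-c}.\tag{6}$$

Next take $(r,r')=(\ell,4\ell)$. Let $g$ be the density of the joint law of the two regions with respect to the product of their marginals. By (5), $g\le C$, so $g\log g-g+1\ge c(g-1)^2$. Define $S$ and $S'$ as in Lemma 4.6. By (I3), their variances are at most $C\ell^{15/4}$ and their covariance is at least $c\ell^{15/4}$. The Cauchy–Schwarz inequality under the product measure gives

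$$I(\phi_{\mathrm{In}(\ell)};\phi_{\mathrm{Out}(4\ell)})\ge c\,\mathbb E_{\mathrm{prod}}(g-1)^2\ge c\operatorname{Corr}(S,S')^2\ge c'.\tag{7}$$

The conditional information in Definition 3.4 is the left side of (7) minus the left side of (6). It is at least $c'/2$ once $D$ is large. ∎

To state the consequence, put

$$V=(L/R)^d,\qquad \Gamma=\max\Big\{V^{-2/d},\ \min\{1,B/V\}^{2/(d+2)}\Big\}.$$

**Theorem 4.8.** *Let $p$ be the free field in dimension $d\ge1$, or the critical planar Ising model with $d=2$. For $1\le R\le L$ and $B\ge0$, every $(R,B)$-sampler $P$ satisfies $\operatorname{gap}(P)\le C\,\Gamma$.*

*Proof.* Take $\ell=\lfloor R\,\Gamma^{-1/2}/(2D+5)\rfloor$, and set $\ell_0=1$ for the free field. Since $\Gamma\ge(R/L)^2$, we have $(2D+5)\ell\le L$.

If $\ell<\max\{2R,\ell_0\}$, then $\Gamma\ge c$, and the bound $\operatorname{gap}(P)\le2$ suffices. Otherwise $\Gamma<1$, so $B\le V\Gamma^{(d+2)/2}$. The box contains $K\ge c(L/\ell)^d\ge cV\Gamma^{d/2}$ disjoint critical cells. Both $R^2/\ell^2$ and $B/K$ are then at most $C\Gamma$, and Theorem 4.1 applies. ∎

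## 5 An Optimal Sampling Algorithm

We now attain Theorem 4.8 for the free field. A rejection-free local involution relaxes the short wavelengths, and the bandwidth is spent on the long ones.

Let $e_i$ be orthonormal eigenvectors of $\nabla^{\mathsf T}\nabla$, with eigenvalues $0<\lambda_1\le\lambda_2\le\dots<4d$. The modes $X_i=\sqrt{\lambda_i}\,\langle e_i,\phi\rangle$ are independent standard normals. The eigenvalues are the numbers $\sum_{a=1}^d4\sin^2\frac{\pi k_a}{2(L+1)}$ with $k\in\Lambda$, which gives

$$\lambda_i\ge i^{2/d}/L^2.\tag{8}$$

Use one standard normal auxiliary variable for each site and one for each edge meeting $\Lambda$. Store each edge variable at an endpoint in $\Lambda$. For $\xi\in\mathbb R^\Lambda$, extended by zero, let $\Sigma\xi$ be the auxiliary vector with entry $\xi_x+\xi_{x'}$ on the edge $xx'$ and entry $2\sqrt d\,\xi_x$ at the site $x$. Then

$$\nabla^{\mathsf T}\nabla+\Sigma^{\mathsf T}\Sigma=8d\cdot\mathrm{Id}.\tag{9}$$

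Define

$$N(\phi,v)=(\phi,-v),\qquad J(\phi,v)=(\phi-2\xi,\ v-2\Sigma\xi),\qquad\text{where }\xi=\frac{\nabla^{\mathsf T}\nabla\phi+\Sigma^{\mathsf T}v}{8d}.$$

**Lemma 5.1.** *The palindrome $G_k=J(NJ)^{k-1}$ is a $2k$-local linear involution that preserves both volume and $\mu$. With fresh auxiliary variables, it acts on the modes by*

$$X_i'=\cos(2k\beta_i)\,X_i+\sin(2k\beta_i)\,Y_i,\qquad \beta_i=\arcsin\sqrt{\lambda_i/8d}\in(0,\pi/4),$$

*where the $Y_i$ are independent standard normals, independent of $\phi$.*

*Proof.* The measure $\mu$ is the standard Gaussian for the squared norm $\|\nabla\phi\|^2+\|v\|^2$. By (9), $J$ is the orthogonal reflection that negates the subspace $\{(\xi,\Sigma\xi)\}$. The map $N$ is also an orthogonal reflection. Hence $G_k$ is an orthogonal involution. It is $2k$-local because $J$ is $2$-local and $N$ acts site by site.

By (9), the vectors $a_i=(e_i,0)/\sqrt{\lambda_i}$ and $b_i=(0,\Sigma e_i)/\sqrt{8d-\lambda_i}$ form an orthonormal family. In the plane spanned by $a_i$ and $b_i$, the map $N$ reflects along $b_i$, and $J$ reflects along $\sin\beta_i\,a_i+\cos\beta_i\,b_i$. So $NJ$ rotates this plane through the angle $2\beta_i$. The maps $G_k$ and $NG_k=(NJ)^k$ have the same state output, and the formula follows. ∎

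In the terminology of [1], $J$ and $N$ are products of commuting involutive matrix blocks.

> **Algorithm 1.** Parameters: an integer $R\ge2$, a number of modes $K$, and $s\in[0,1]$.
>
> Draw $v\sim\nu$. Then do one of the following, each with probability $\frac12$.
>
> **(a)** Draw $k$ uniformly from $\{1,\dots,\lfloor R/2\rfloor\}$ and apply $G_k$.
>
> **(b)** Mark each $i\le K$ independently with probability $s$. For each marked $i$, draw a fresh standard normal $X_i'$. Add $\sum_{i\text{ marked}}(X_i'-X_i)\lambda_i^{-1/2}e_i$ to $\phi$.
>
> The *oblivious variant* replaces (b) by:
>
> **(b′)** Draw $i$ uniformly from $\{1,\dots,K\}$ and draw a standard normal $t$. Propose $\phi+t\lambda_i^{-1/2}e_i$ and apply the Metropolis test.

Both (b) and (b′) use the volume-preserving involution $(\psi,\phi)\mapsto(-\psi,\phi+\psi)$. Once the shared shift $\psi$ is given, this map acts on $\phi$ site by site.

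**Theorem 5.2 (The limit is attained).** *Let $p$ be the free field and let $2\le R\le L$.*

1. *For every $B\ge0$, suitable parameters make Algorithm 1 a reversible $(R,B)$-sampler with gap at least $c\,\Gamma$.*
2. *With $K=\lfloor V^{2/(d+2)}\rfloor$, the oblivious variant is reversible and has gap at least $c\,(R/L)^{2d/(d+2)}$.*

*By Theorem 4.8, the optimal gap therefore has order $\Gamma$ among all $(R,B)$-samplers, and order $(R/L)^{2d/(d+2)}$ among oblivious samplers with receptive field $R$.*

*Proof.* Decompose $L^2(p)$ into the orthogonal subspaces $\mathcal H_S$, indexed by sets $S$ of modes. The space $\mathcal H_S$ consists of the functions of $(X_i)_{i\in S}$ that have mean zero in each of these variables. Each move is a mixture of product kernels whose factors are reversible for the standard normal. So each move is reversible and preserves every $\mathcal H_S$. It suffices to bound the Dirichlet form on each $\mathcal H_S$ with $S\ne\emptyset$.

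For $0<x\le\pi/2$ and $m\ge1$,

$$\frac1m\sum_{k=1}^m\sin^2(kx)\ge c\min\{1,m^2x^2\}.\tag{10}$$

Indeed, if $mx\ge\pi$, the left side is at least $\frac12-\frac1{2m\sin x}\ge\frac14$. If $mx<\pi$, use $\sin kx\ge2kx/\pi$ for $k\le\max\{1,m/2\}$.

Suppose that $S$ contains some $i>K$. By Lemma 5.1, the kernel of $G_k$ has norm at most $|\cos2k\beta_i|\le1-\frac12\sin^22k\beta_i$ on $\mathcal H_S$. By (8) and (10), move (a) satisfies

$$\mathcal E(h)\ge c\min\big\{1,\ ((K+1)/V)^{2/d}\big\}\,\|h\|^2\qquad(h\in\mathcal H_S).\tag{11}$$

If instead $S\subseteq\{1,\dots,K\}$, move (b) satisfies $\mathcal E(h)\ge s\|h\|^2$.

For part 1, take $s=\min\{1,B/V\}^{2/(d+2)}$ and $K=\lfloor Vs^{d/2}\rfloor$. The coefficient in (11) is then at least $c\,\Gamma$. If $K=0$, this covers every $S$. If $K\ge1$, then $s\ge V^{-2/d}$, so $s=\Gamma$ and move (b) covers the remaining sets.

It remains to check the bandwidth. The instruction records the choice of move, together with either $k$ or the marked set and its increments $X_i'-X_i$. Everything except the increments is independent of $z$, and also independent of $z'$. Each increment has squared correlation $\frac12$ with $X_i$ and with $X_i'$, so it carries $\frac12\log2$ nats about either. Hence

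$$I(\theta;z)=I(\theta;z')=\tfrac14\,sK\log2\le Vs^{(d+2)/2}\le B .$$

For part 2, note that random walk Metropolis with standard normal steps on a standard normal target is geometrically ergodic [22]. Being reversible, it has a spectral gap $\gamma_0>0$ [23]. So move (b′) satisfies $\mathcal E(h)\ge(\gamma_0/K)\|h\|^2$ on $\mathcal H_S$ for nonempty $S\subseteq\{1,\dots,K\}$. With the stated $K$, both $\gamma_0/K$ and the coefficient in (11) are at least $cV^{-2/(d+2)}$. ∎

## 6 Discussion

For the free field, these results determine how the best convergence rate depends on two measures of capacity, the receptive field and the bandwidth. The law has a simple reading. In $\tau$ steps, local moves relax lengths up to $R\sqrt\tau$. About $(L/R\sqrt\tau)^d$ longer modes remain, and these must be refreshed through the global channel, which carries $\tau B$ nats. Equating the two quantities gives the exponent $2/(d+2)$. Theorem 4.8 shows that nonlinearity, width and training cannot improve on this by more than a constant factor.

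The results have limits. For the Ising model we prove only the lower bound on relaxation time, and the true optimum may be slower. For interacting models in three or more dimensions, Theorem 4.1 reduces the lower bound to the static estimates of Definition 3.4, which we have not verified. For a nonreversible sampler, $\operatorname{gap}(P)$ is the gap of its additive symmetrization. The triangle inequality then guarantees only that some $f_j$ needs order $\Gamma^{-1/2}$ steps to decorrelate.

The theorem also indicates which architectures can escape it. Dilated or multiscale networks can have $R$ comparable to $L$, and a noiseless real-valued readout of a continuous field has infinite bandwidth. On the two targets studied here, a sampler in our class can have bounded relaxation time only if its receptive field is comparable to the lattice, or if it communicates globally an amount of information proportional to the number of receptive-field volumes.
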